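# The Limits of Input Convexity for Computing Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input convex neural networks (ICNNs) are a standard model for learning convex functions. Froese, Grillo, Hertrich and Stargalla showed that their $L_1$- and $L_\infty$-Lipschitz constants are easy to compute in low input dimension $d$, whatever the depth. We determine how far this extends to every fixed rational $p\in(1,\infty)$.

For maxout ICNNs, the class covered by the positive results, computing the $L_p$-Lipschitz constant is NP-hard already for $d=2$. For ReLU ICNNs with the usual skip connections, it is W[P]-hard with respect to $d$, and W[$\ell-1$]-hard for every fixed number $\ell\ge3$ of layers.

We match the W[P]-hardness. Although a ReLU ICNN of encoding size $N$ can have exponentially many linear regions in its depth for $d=3$, the problem lies in W[P] and is solvable in $N^{O(d)}$ time at every depth. For $p\neq2$, these upper bounds assume, as in earlier work, that a norm can be compared with a given number in polynomial time. They depend on the shape of the norm: the problem is NP-hard for the cylinder norm on $\mathbb R^3$, and so is maximizing a ReLU ICNN over the unit disk.

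## 1 Introduction

The Lipschitz constant of a neural network bounds its sensitivity to input perturbations and is a basic tool for certifying robustness. Computing it is NP-hard (Virmaux and Scaman, 2018). Froese et al. (2026) showed that a small input dimension $d$ does not help. The problem is W[$\ell-1$]-hard with respect to $d$ for ReLU networks with $\ell$ layers, and NP-hard for $d=1$ when the depth is unbounded.

One remedy that they propose is to use *input convex* networks (Amos et al., 2017). For maxout ICNNs of any depth and encoding size $N$, they compute the $L_1$-Lipschitz constant in $\operatorname{poly}(N)$ time and the $L_\infty$-Lipschitz constant in $2^d\operatorname{poly}(N)$ time (their Proposition 7.5).

For the other $L_p$-norms, the two-layer case was recently shown to be W[1]-hard. This is due to Dewasurendra and Jayawardhana (2026) for $p=2$, and to Cao et al. (2026) and Das et al. (2026) for rational $p\in(1,\infty)$. For deep ICNNs, we know of no stronger parameterized lower bound. The best exact algorithm we know enumerates the linear regions and takes $N^{O(\ell d)}$ time. This leaves open whether convexity removes the cost of depth, even for the Euclidean norm in a fixed dimension.

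### 1.1 Our Contributions

We show that the answer depends on the activation function. Table 1 gives an overview.

| Networks | Previously | This paper |
|---|---|---|
| Maxout ICNNs, any depth | W[1]-hard | NP-complete for $d=2$ (6.1) |
| ReLU ICNNs, any depth | W[1]-hard, time $N^{O(\ell d)}$ | W[P]-complete (3.2, 5.1), time $N^{O(d)}$ (3.1) |
| ReLU ICNNs, fixed $\ell\ge3$ | W[1]-hard | W[$\ell-1$]-hard (5.1), in W[P] (3.2) |

*Table 1: The $L_p$-Lipschitz constant for fixed rational $p\in(1,\infty)$ and parameter $d$, with theorem numbers. ICNNs have skip connections. Upper bounds use the norm comparison convention of Section 2.1.*

**Maxout ICNNs.** The $L_p$-Lipschitz constant is NP-hard to compute for networks with two inputs. So, unless P = NP, the algorithms for $p=1$ and $p=\infty$ have no counterpart for any other rational $p>1$, even with an exponent that depends arbitrarily on $d$.

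**ReLU ICNNs.** With $\ell\ge3$ layers, the problem is W[$\ell-1$]-hard, which is the bound that Froese et al. obtain without convexity. With unbounded depth it is W[P]-hard. It is also contained in W[P] and solvable in $N^{O(d)}$ time, so the depth disappears from the exponent.

The reason is that a ReLU ICNN bends only along one convex hypersurface per neuron. These surfaces may cross exponentially often. Near an optimal direction, however, every substantial bend comes from a surface that is met at an inverse polynomial angle. Fewer than $3d$ such surfaces suffice to locate the optimum.

**Other Norms and Verification.** The algorithm for ReLU ICNNs does not extend to all norms unless P = NP. The Lipschitz constant is NP-hard to compute for the norm on $\mathbb R^3$ whose unit ball is a cylinder. It is also NP-hard to decide whether a ReLU ICNN with two inputs is positive somewhere on the unit disk.

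All our reductions are deterministic and take polynomial time. No result depends on the Exponential Time Hypothesis, whose refutation has been announced (OpenAI, 2026).

### 1.2 Further Related Work

For two layers, the problem is norm maximization over a zonotope, and vertex enumeration solves it in $N^{O(d)}$ time (Ferrez et al., 2005). Hertrich and Loho (2024) relate ICNNs to extended formulations. Bakaev et al. (2025) prove depth lower bounds for ReLU ICNNs.

Several of our tools have precedents. Bounding a branch-and-bound search by counting nearly optimal points is standard (Munos, 2011). Lemma 3.5 is the determinant argument behind the eluder dimension of linear functions (Russo and Van Roy, 2013). Encoding $k$ choices on circles in $k$ orthogonal planes follows Knauer et al. (2015), and our use of normalized formulas follows Theorem 5.4 of Froese et al. (2026). The recursion in Section 6 is a convex relative of the sawtooth constructions of Telgarsky (2016) and Yarotsky (2017).

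## 2 Preliminaries

**Notation.** We write $|x|$ for the Euclidean norm and $e_i$ for the unit vectors. Throughout, $p\in(1,\infty)$ is a fixed rational number and $q=p/(p-1)$. Hidden constants may depend on $p$. We set $L_p(f)=\sup_{x\ne y}|f(x)-f(y)|/\|x-y\|_p$ and
$$\operatorname{bend}_f(a,b)=f(a)+f(b)-2f\big(\tfrac{a+b}2\big).$$

**Input Convex Networks.** Following Amos et al. (2017), a *ReLU ICNN* with $\ell$ layers computes
$$z_i=\max(0,\,W_iz_{i-1}+U_ix+b_i)\quad(1\le i<\ell),\qquad f(x)=W_\ell z_{\ell-1}+U_\ell x+b_\ell\in\mathbb R .$$
Here $x\in\mathbb R^d$, the vector $z_0$ is empty, all data are rational, and all $W_i$ are nonnegative. The *skip connections* $U_i$ may have any signs. In a *maxout ICNN*, each neuron takes the maximum of two expressions of this form. We write $N$ for the encoding size and $n$ for the total number of hidden neurons.

Neuron outputs can be forwarded to later layers. We may therefore describe an ICNN by starting from affine functions and repeatedly taking nonnegative combinations and ReLUs (or maxima).

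Froese et al. define maxout ICNNs without skip connections. The two definitions are equivalent, since maxout neurons can forward $x$ and $-x$. For ReLU ICNNs the skip connections matter: without them, deleting the biases makes all layers after the first linear, and the Lipschitz problem reduces to two layers.

**Patterns.** A *pattern* $\sigma$ selects one argument of the maximum at every neuron. It turns the network into an affine function $v_\sigma^\top x+c_\sigma$. As the $W_i$ are nonnegative, this function is at most $f(x)$. Equality holds for a *pattern at $x$*, which selects a largest argument everywhere. Hence
$$f(x)=\max_\sigma\,(v_\sigma^\top x+c_\sigma),\qquad L_p(f)=\max_\sigma\|v_\sigma\|_q. \tag{1}$$
The second identity follows from Hölder's inequality and the growth of $f$ along rays. A pattern is *optimal* if $\|v_\sigma\|_q=L_p(f)$.

All $v_\sigma$ and $c_\sigma$ have polynomial encoding size, and the $v_\sigma$ do not depend on the biases. Multiplying every bias by a new input $w$ gives the *homogenization* $\hat f(x,w)=\max_\sigma(v_\sigma^\top x+c_\sigma w)$, an ICNN of the same type and depth.

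**Parameterized Complexity.** Weighted Circuit Satisfiability asks whether a Boolean circuit accepts an input with exactly $k$ ones. It is W[P]-complete with respect to $k$. A formula is *$t$-normalized* if it has $t$ alternating levels of gates above its literals, with a conjunction on top. The same question is W[$t$]-hard for monotone $t$-normalized formulas if $t\ge2$ is even, and for antimonotone ones if $t\ge3$ is odd (Downey and Fellows, 2013).

A problem with parameter $d$ lies in W[P] if it has certificates of $\operatorname{poly}(d)\log N$ bits that can be checked in polynomial time (Chen et al., 2005).

### 2.1 Problem Definitions

The problems **ReLU ICNN $L_p$-Lipschitz Constant** and **Maxout ICNN $L_p$-Lipschitz Constant** ask whether $L_p(f)\ge L$, given a network $f$ of the respective type and a rational $L$.

Like Froese et al., we assume for upper bounds that $\|v\|_q\ge L$ can be tested in polynomial time. This holds unconditionally when $q$ is an integer, in particular for $p=2$. Our algorithms need the test only after they have produced their candidate patterns. With it, (1) places both problems in NP.

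## 3 Algorithmic Upper Bounds

In this section, $f$ is a ReLU ICNN of arbitrary depth.

**Theorem 3.1.** *A list of patterns that contains an optimal one can be computed in $N^{O(d)}$ time. Under the convention of Section 2.1, ReLU ICNN $L_p$-Lipschitz Constant is therefore solvable in $N^{O(d)}$ time.*

**Theorem 3.2.** *There is a polynomial-time algorithm that, given $f$ and a suitable string of $O(d^2\log N)$ bits, outputs an optimal pattern. Under the convention of Section 2.1, ReLU ICNN $L_p$-Lipschitz Constant is therefore in W[P] with respect to $d$.*

Both proofs use a normalization and three lemmas, which we give first.

### 3.1 Normalization

Let $\kappa\ge1$ be a sufficiently large integer depending only on $p$, and put
$$T=100\kappa N,\qquad \delta=T^{-6},\qquad\theta=T^{-13}.$$
Delete the biases and rescale the layers so that all weights, and thus all $v_\sigma$, are integral. Let $v^*$ be the vector of an optimal pattern. We may assume $v^*\ne0$.

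Put $\omega(y)=\frac1p\|y\|_p^p$ and $x^*_i=\operatorname{sgn}(v_i^*)|v_i^*|^{q-1}$, so that $\nabla\omega(x^*)=v^*$. Young's inequality gives $v_\sigma^\top y-\omega(y)\le\frac1q\|v_\sigma\|_q^q$, with equality for the pair $(v^*,x^*)$. Thus $x^*$ maximizes
$$G=f-\omega,$$
and $\nabla\omega(x^*)$ is a subgradient of $f$ at $x^*$.

We guess the support of $x^*$ and fix all other inputs to zero. For each remaining $i$, we guess a floating-point number $\bar x_i$ with $|x_i^*-\bar x_i|\le\delta|\bar x_i|/2$. Since $1\le|x_i^*|\le2^{\operatorname{poly}(N)}$, the guess has $O(d\log N)$ bits.

Choose a rational $\lambda_i$ within a factor of two of $|\bar x_i|^{1-p/2}$, and substitute $\bar x_i+\lambda_iy_i$ for the $i$-th input. We keep the names $f,\omega,G,x^*,d$ in the new coordinates. Let
$$w_i=\frac{|\bar x_i|}{2\lambda_i},\qquad Q=\prod_i[-w_i,w_i].$$
A correct guess has the following properties.

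**(N1)** We have $\omega(y)=\sum_i\omega_i(y_i)$ with $1/\kappa\le\omega_i''\le\kappa$ on $[-w_i,w_i]$. Indeed, $\omega_i''=(p-1)\lambda_i^2|\bar x_i+\lambda_iy_i|^{p-2}$. Both $\omega_i$ and $\omega_i'$ can be evaluated to polynomially many bits in polynomial time.

**(N2)** The maximizer $x^*$ lies in $\delta Q$. The convex function
$$D(y)=f(y)-f(x^*)-\nabla\omega(x^*)^\top(y-x^*)$$
satisfies $0\le D(y)\le\frac\kappa2|y-x^*|^2$ on $Q$. The upper bound follows from $G(y)\le G(x^*)$.

**(N3)** There is a known $h_0=2^{-\operatorname{poly}(N)}$ such that every pattern at a point $y$ with $|y-x^*|\le h_0$ is optimal.

To verify (N3), take $h_0\le\min_i w_i/4$ with $2\kappa h_0<\min_i\lambda_i$. The pattern gives a subgradient $v$ of $f$ at $y$, so
$$\pm h_0\big(v_i-\omega_i'(x_i^*)\big)\le D(y\pm h_0e_i)-D(y)\le2\kappa h_0^2 .$$
In the original coordinates, $v_i-v_i^*$ is thus an integer of absolute value at most $2\kappa h_0/\lambda_i<1$. Hence $v$ agrees with $v^*$ on the support of $v^*$, and its norm is at least as large.

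### 3.2 Walls

The preactivation $u_j$ of neuron $j$ is convex and piecewise linear, so $K_j=\{y:u_j(y)\le0\}$ is a convex polyhedron. Away from the boundaries $\partial K_j$, the network is locally affine. The analogous sets for maxout neurons need not be convex, and this is where the two models differ.

**Lemma 3.3.** *Let $\varphi$ be a ReLU ICNN with $n$ neurons and associated polyhedra $K_j$. Suppose that $\operatorname{bend}_\varphi(a,b)>0$ and that all gradients of $\varphi$ in a neighborhood of the segment $[a,b]$ have length at most $R$. Then some $K_j$ has an outer unit normal $\nu$ at a point of $[a,b]\cap\partial K_j$ with*
$$|\nu^\top(b-a)|\ge\frac{\operatorname{bend}_\varphi(a,b)}{2nR}.$$

*Proof.* Fix inequality descriptions of the $K_j$, and let $\mathcal H$ be the finite set of their hyperplanes. Assume first that the segment lies in no member of $\mathcal H$ and misses all intersections of two distinct members. By convexity, it then meets each $\partial K_j$ at most twice.

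The slope of $t\mapsto\varphi(a+t(b-a))$ increases by at least $2\operatorname{bend}_\varphi(a,b)$ on $[0,1]$. So at one of these at most $2n$ points, it jumps by at least $\operatorname{bend}_\varphi(a,b)/n$. Near that point, $\varphi$ is affine on either side of a single hyperplane, which supports some $K_j$. The difference of the two gradients is normal to this hyperplane and has length at most $2R$. This proves the claim.

Almost every translate of the segment satisfies our assumption. For the general case, let the translation tend to zero along a sequence on which $j$ and $\nu$ are constant and the crossing points converge. ∎

The box $Q$ may be very thin in some directions. For $h>0$, let $\pi_h$ set all coordinates with $w_i<h$ to zero. A *wall* is a polyhedron of the form $\pi_h^{-1}(K_j)$. There are at most $n(d+1)$ walls.

Each wall is a projection of a polyhedron with an explicit description of polynomial size. To obtain it, replace every equation $z=\max(0,u)$ of the network by $z\ge0$ and $z\ge u$, and require $u_j\le0$. This is exact because the $W_i$ are nonnegative.

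**Lemma 3.4.** *Let $h>0$, and let $x,a,b\in5\delta Q$ satisfy*
$$G(x)\ge G(x^*)-h^2,\qquad|a-x|,\,|b-x|\le h,\qquad\operatorname{bend}_f(a,b)\ge T^{-4}h^2 .$$
*Then some wall $K$ has an outer unit normal $\nu$ at a point of $[a,b]\cap\partial K$ with $|\nu^\top(b-a)|\ge4\delta h$.*

*Proof.* Let $E(y)=f(y)-f(x)-\nabla\omega(x)^\top(y-x)$. From $G(y)\le G(x)+h^2$ we get $E(y)\le h^2+\frac\kappa2|y-x|^2$ on $Q$. Since $E$ is convex and $E(x)=0$, we also have $E(x+\Delta)\ge-E(x-\Delta)$. Therefore
$$|E(x+\Delta)|\le9\kappa h^2\qquad\text{for }\Delta\in\tfrac12Q,\ |\Delta|\le4h .$$
Let $Y=\{x+\Delta:\Delta\in\frac14Q,\ |\Delta|\le3h\}$. Taking steps $\pm\frac14\min(h,w_i)e_i$ shows that every subgradient $g$ of $E$ on $Y$ satisfies
$$|g_i|\le\frac{72\kappa h^2}{\min(h,w_i)}. \tag{2}$$

For $y\in[a,b]$, the map $\pi_h$ changes only coordinates with $w_i<h$, each by at most $5\delta w_i$. Thus $y$ and $\pi_hy$ are interior to $Y$, and (2) gives
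$$|E(\pi_hy)-E(y)|\le360\kappa d\delta h^2\le4T^{-5}h^2 .$$
So $\varphi=E\circ\pi_h$ has $\operatorname{bend}_\varphi(a,b)\ge\frac12T^{-4}h^2$. By (2), its gradients near $[a,b]$ have length at most $72\kappa\sqrt d\,h\le Th$. The function $\varphi$ is a ReLU ICNN whose $n$ polyhedra are walls. Lemma 3.3 now gives $|\nu^\top(b-a)|\ge h/(4nT^5)\ge4\delta h$. ∎

**Lemma 3.5.** *Let $\nu_1,\dots,\nu_t\in\mathbb R^d$ have length at most $2$, and let $a_1,\dots,a_t\in\mathbb R^d$ have length at most $1$. If $|\nu_j^\top a_j|\ge\delta$ for all $j$ and $|\nu_i^\top a_j|\le\theta$ for all $i<j$, then $t<3d$.*

*Proof.* Suppose that $t\ge3d$, and put $H_j=\theta^2I+\sum_{i<j}\nu_i\nu_i^\top$. For $j\le3d$ we have $a_j^\top H_ja_j\le3d\theta^2$. By the Cauchy–Schwarz inequality,
$$\frac{\det H_{j+1}}{\det H_j}=1+\nu_j^\top H_j^{-1}\nu_j\ge\frac{\delta^2}{3d\theta^2}\ge\frac1\theta .$$
Hence $\det H_{3d+1}\ge\theta^{-d}$. But this matrix has trace at most $13d$, so its determinant is at most $13^d$, a contradiction. ∎

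### 3.3 Branch and Bound

We first show that the nearly optimal points form few clusters at every scale.

**Proposition 3.6.** *Let $\varepsilon\ge2^{-\operatorname{poly}(N)}$ and $r=4\sqrt{\kappa\varepsilon}$. Let $S\subseteq\delta Q$ consist of points with $G>G(x^*)-\varepsilon$ whose pairwise distances exceed $r$. Then $|S|\le N^{O(d)}$.*

*Proof.* The set $S$ is finite. After a small perturbation within $2\delta Q$, none of its points lies on the boundary of a wall. For a nonempty wall $K$, the function $\phi_K=\operatorname{dist}(\cdot,K)$ is convex and has a unit gradient outside $K$.

Fix $x\in S$. Scan the walls with $0<\phi_K(x)\le\operatorname{diam}Q$ in order of increasing $\phi_K(x)$. *Select* $K$ if some unit vector $a$ satisfies $|\nabla\phi_K(x)^\top a|\ge\delta$ and $|\nabla\phi_{K'}(x)^\top a|\le\theta$ for all previously selected $K'$. By Lemma 3.5, fewer than $3d$ walls are selected. The *signature* of $x$ records

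- the selected walls,
- the integer $\lfloor\log_{1+\theta/4}(1+\phi_K(x)/r)\rfloor$ for each selected $K$, and
- the cell containing $\sum_{K\text{ selected}}\nabla\phi_K(x)$ in a fixed grid of cubes of diameter $\theta/2$.

There are $N^{O(d)}$ signatures. Suppose that two distinct points $x,x'\in S$ share one. Put $h=|x-x'|>r$ and $a=(x-x')/h$. By (N1),
$$\operatorname{bend}_f(x,x')=\operatorname{bend}_\omega(x,x')+\operatorname{bend}_G(x,x')\ge\frac{h^2}{4\kappa}-2\varepsilon\ge\frac{h^2}{8\kappa}.$$
Lemma 3.4 gives a wall $K_0$, a boundary point $z\in[x,x']$, and an outer unit normal $\nu$ at $z$ with $|\nu^\top a|\ge4\delta$. After exchanging $x$ and $x'$ if necessary, $\nu^\top a\ge4\delta$. The vector $x-z$ is a positive multiple of $a$, and convexity gives
$$\nabla\phi_{K_0}(x)^\top(x-z)\ \ge\ \phi_{K_0}(x)\ \ge\ \nu^\top(x-z)>0 .$$
Consequently,
$$0<\phi_{K_0}(x)\le h,\qquad\nabla\phi_{K_0}(x)^\top a\ge4\delta. \tag{3}$$

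For every selected wall $K$, convexity also gives
$$\nabla\phi_K(x')^\top a\ \le\ \frac{\phi_K(x)-\phi_K(x')}h\ \le\ \nabla\phi_K(x)^\top a .$$
The differences between the two outer terms are nonnegative. By the last part of the signature they sum to at most $\theta/2$, so each is at most $\theta/2$. If $\phi_K(x)\le h$, then the second part of the signature gives $|\phi_K(x)-\phi_K(x')|\le\frac\theta4(r+h)\le\frac\theta2h$. Thus
$$|\nabla\phi_K(x)^\top a|\le\theta\qquad\text{for every selected $K$ with }\phi_K(x)\le h. \tag{4}$$
By (3) and (4), the vector $a$ causes $K_0$ to be selected in the scan for $x$. Then (4) applies to $K_0$ itself and contradicts (3). ∎

*Proof of Theorem 3.1.* We try all $N^{O(d)}$ guesses of Section 3.1. Consider a correct one. For a power of two $s$, let $x^{(s)}\in\delta Q$ be obtained by rounding $x^*$ towards zero to $s\mathbb Z^d$. Put $\gamma=\kappa ds^2$. Since $D\ge0$, property (N1) gives $G(x^{(s)})\ge G(x^*)-\gamma/2$.

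We maintain a list of grid points that contains $x^{(s)}$, starting with $\{0\}$ for some $s>\max_iw_i$. To pass from $2s$ to $s$, we proceed as follows.

1. Add every vector of $s\{-1,0,1\}^d$ to every listed point, and keep the distinct results that lie in $\delta Q$.
2. Estimate $G$ at these points with error at most $\gamma$.
3. Discard the points whose estimate is more than $3\gamma$ below the best estimate.

The point $x^{(s)}$ survives, and every survivor has $G>G(x^*)-6\gamma$. Apply Proposition 3.6 with $\varepsilon=6\gamma$ to a maximal set of survivors at pairwise distances above $r$. It follows that $N^{O(d)}$ balls of radius $r\le Ts$ cover all survivors. Each ball contains at most $(2T+1)^d$ grid points, so the list has size $N^{O(d)}$. We abandon any guess for which this bound is exceeded.

After polynomially many rounds, $s\le h_0/d$. We output a pattern at each listed point. By (N3), one of them is optimal. ∎

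### 3.4 Short Certificates

The search above has polynomially many rounds, so recording its choices would take too many bits. We instead describe a few walls that guide all rounds.

*Proof of Theorem 3.2.* The certificate consists of a correct guess from Section 3.1 and a list of *gauges*. Put $\eta=\theta/8$. The *levels* are the polynomially many powers of two from $h_0$ up to some $h_1\ge4d\max_iw_i$.

A gauge consists of a level $h'$, a wall $K$, a vector $\nu\in\eta\mathbb Z^d$ with $|\nu|\le2$, and a number $\alpha\in\eta h'\mathbb Z$ with $|\alpha|\le4h'$. It takes $O(d\log N)$ bits and defines the function
$$\psi(y)=\min_{y'\in K}\ \big(\nu^\top(y-y')+\eta\|y-y'\|_1\big),$$
which can be evaluated by linear programming. The gauge is *valid* if $\psi$ is finite and $|\psi(x^*)-\alpha|\le\eta h'$. The function $\psi(y)-\nu^\top y$ is then $\eta$-Lipschitz for the $L_1$-norm, so
$$|\psi(y)+\nu^\top(x^*-y)-\alpha|\le\eta\|y-x^*\|_1+\eta h'\qquad\text{for all }y. \tag{5}$$

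**Choosing the gauges.** We process the levels $h$ in increasing order. Call $\Delta\in4\delta Q$ *undetected* if $|\Delta|\le h$ and $|\nu^\top\Delta|\le\theta h$ for all gauges chosen so far. As long as some undetected $\Delta$ has $D(x^*+\Delta)>T^{-4}h^2$, we add a gauge of level $h$ as follows.

Since $D\ge0$, Lemma 3.4 applies to $x^*$ and the endpoints $x^*\pm\Delta$. It yields a wall $K$, a point $z\in\partial K$ with $|z-x^*|\le h$, and an outer unit normal $\nu_0$ at $z$ with $|\nu_0^\top\Delta|\ge2\delta h$. Round $\nu_0$ to $\nu\in\eta\mathbb Z^d$. Then $|\nu|\le2$ and $|\nu^\top\Delta|\ge\delta h$. For every $y'\in K$,
$$\nu^\top(z-y')+\eta\|z-y'\|_1\ge\nu_0^\top(z-y')\ge0 .$$
Hence $\psi(z)=0$. It follows that $\psi$ is finite and $|\psi(x^*)|\le3h$. Rounding $\psi(x^*)$ gives a number $\alpha$ that makes the gauge valid.

Lemma 3.5, applied to the vectors $\nu$ and $\Delta/h$, shows that fewer than $3d$ gauges are added over all levels together. The certificate thus has $O(d^2\log N)$ bits.

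**Using the gauges.** The algorithm processes the levels in decreasing order. At level $h$ it holds a point $y$ with $\|y-x^*\|_\infty\le h/(4d)$, starting with $y=0$. By linear programming, it finds $\tilde y\in\delta Q$ with $\|\tilde y-y\|_\infty\le h/(4d)$ and
$$|\psi(y)+\nu^\top(\tilde y-y)-\alpha|\le2\eta h\qquad\text{for all gauges of level at most }h .$$
By (5), the point $x^*$ satisfies these constraints too. Therefore $\Delta=2(\tilde y-x^*)$ lies in $4\delta Q$, has length at most $h$, and satisfies $|\nu^\top\Delta|\le8\eta h=\theta h$ for all these gauges. Our choice of gauges gives
$$D(x^*+\Delta)\le s^2,\qquad\text{where }s=T^{-2}h .$$

We now estimate each coordinate of $x^*$. If $w_i<4s$, then $|x_i^*|\le\delta w_i<s$, and we take the estimate $0$. Otherwise, convexity and (N2) give $0\le D(\tilde y)\le s^2/2$ and
$$0\le D(\tilde y+se_i)\le\tfrac12D(x^*+\Delta)+\tfrac12D(x^*+2se_i)\le2\kappa s^2 .$$
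So the quotient $(f(\tilde y+se_i)-f(\tilde y))/s$ is within $2\kappa s$ of $\omega_i'(x_i^*)$. Bisection on $[-w_i,w_i]$ finds a point at which $\omega_i'$ is within $3\kappa s$ of this quotient. By (N1), that point is within $5\kappa^2s\le h/(8d)$ of $x_i^*$.

These estimates form the point $y$ for level $h/2$. Each results from polynomially many bisections of a fixed interval, so encoding sizes do not accumulate. After the last level, we output a pattern at $y$, which is optimal by (N3).

For the decision problem, we run this algorithm with a polynomial time limit and reject if a step fails. We accept only if the output pattern has $\|v_\sigma\|_q\ge L$ in the original network. By (1), no certificate makes us accept a no-instance. ∎

## 4 Reduction from Circuit Evaluation

This section provides the common part of our lower bounds. The first step is to evaluate circuits with nonnegative weights.

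Fix a set $S$ of network inputs. We call $\chi\colon S\to\{0,1\}$ *available in layer $i$* if each of $\chi$ and $1-\chi$ agrees on $S$ with an affine function plus a nonnegative combination of the neurons of that layer. Availability is preserved by negation.

**Lemma 4.1.** *If $\chi_1,\dots,\chi_m$ are available in layer $i$, then their conjunction, or their disjunction, can be made available in layer $i+1$ with $m+1$ ReLU neurons.*

*Proof.* The conjunction equals $\max(0,\chi_1+\dots+\chi_m-m+1)$. Its complement equals
$$\sum_{j=1}^m\big(\chi_1\wedge\dots\wedge\chi_{j-1}\wedge\neg\chi_j\big),$$
and each summand takes one neuron in the same way. Disjunctions follow by negation. ∎

The second step turns a maximum over a finite set $S\subset\mathbb R^m$ into a Lipschitz constant. Define
$$\rho_S(x)=\max_{s\in S}\big(s^\top x-\tfrac12|s|^2\big)=\tfrac12|x|^2-\tfrac12\operatorname{dist}(x,S)^2 .$$

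**Proposition 4.2.** *Let $g\colon\mathbb R^m\to\mathbb R$ be $\Lambda$-Lipschitz for the Euclidean norm, with $\Lambda\ge1$, and let $0<\gamma\le\Lambda^{-2}$ be rational. Given $\gamma$ and a ReLU or maxout ICNN for $F=\rho_S+\gamma g$, one can compute in polynomial time a rational $L$ and an ICNN $f$ on $\mathbb R^{m+1}$ of the same type and depth such that*
$$\max_Sg\ge1\ \Longrightarrow\ L_p(f)>L,\qquad\max_Sg\le0\ \Longrightarrow\ L_p(f)<L .$$

*Proof.* Let $\mu=\max_x(F(x)-\frac12|x|^2)$. In the first case, $\mu\ge\gamma$. In the second case, $\mu\le\max_{r\ge0}(\gamma\Lambda r-r^2/2)\le\gamma/2$. Writing $F(x)=\max_\sigma(a_\sigma^\top x+c_\sigma)$ as in (1), we have
$$\mu=\max_\sigma\big(c_\sigma+\tfrac12|a_\sigma|^2\big).$$

Let $R\ge1$ be a bound of polynomial encoding size on all $\|a_\sigma\|_1+|c_\sigma|$. For a small power of two $\tau$ with $\tau^q$ rational, define
$$f(y_0,y)=\frac{y_0}\tau+\sum_{i=1}^my_i+\hat F\big(\tau y-\tau^qy_0\mathbf 1,\ (q-1)\tau^{q+1}y_0\big).$$
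A pattern with data $(a,c)$ in $F$ has the vector $v$ in $f$ given by
$$v_i=1+\tau a_i\quad(1\le i\le m),\qquad v_0=\frac{1+\tau^q\xi}\tau,\qquad\xi=(q-1)\tau^2c-\tau\sum_ia_i .$$
For $\tau R$ sufficiently small, Taylor's theorem gives $v_0^q=\tau^{-q}+q\xi+O(\tau^3R^3)$. When we add the expansions of the other $v_i^q$, the terms linear in $a$ cancel:
$$\|v\|_q^q=\tau^{-q}+m+q(q-1)\tau^2\big(c+\tfrac12|a|^2+O(\tau R^3)\big).$$
Choose $\tau$, of polynomial encoding size, so that the last error term is smaller than $\gamma/8$ in absolute value. Then compute a rational $L$ with $L^q=\tau^{-q}+m+q(q-1)\tau^2\mu'$ for some $\mu'\in[\frac58\gamma,\frac78\gamma]$. The claim follows from (1). ∎

## 5 Hardness for ReLU Input Convex Networks

**Theorem 5.1.** *For every fixed rational $p\in(1,\infty)$, ReLU ICNN $L_p$-Lipschitz Constant is W[P]-hard with respect to $d$. For every fixed $\ell\ge3$, its restriction to $\ell$ layers is W[$\ell-1$]-hard.*

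*Proof.* Take an instance of weighted satisfiability with variables $X_1,\dots,X_r$ and weight $k$, where $2\le k\le r$. Let
$$s_i=\frac{(1-i^2,\,2i)}{1+i^2},\qquad S_0=\{\pm s_1,\dots,\pm s_r\},\qquad S=S_0^k\subset\mathbb R^{2k}.$$
The points of $S_0$ lie on the unit circle. Their convex hull is a centrally symmetric polygon, and hence a Minkowski sum of segments $[-a_j,a_j]$, where the $2a_j$ are $r$ consecutive edge vectors. Thus
$$\rho_S(x_1,\dots,x_k)=\sum_{c=1}^k\Big(\sum_{j=1}^r|a_j^\top x_c|-\tfrac12\Big)$$
is a ReLU ICNN with one hidden layer.

Let $1/\lambda$ be the minimum of $1-s^\top s'$ over distinct $s,s'\in S_0$. On $S$, the neuron $\max(0,1-\lambda(1-s^\top x_c))$ is the indicator of $x_c=s$. Summing such neurons makes the indicator $\chi_{c,i}$ of $x_c\in\{s_i,-s_i\}$ available in layer 1. A point of $S$ encodes the assignment $X_i=\bigvee_c\chi_{c,i}$. This assignment has weight at most $k$, with equality if and only if
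$$\neg(\chi_{c,i}\wedge\chi_{c',i})\qquad\text{for all $i$ and all }c\ne c'. \tag{6}$$

**Unbounded depth.** Lemma 4.1 gives a ReLU ICNN $g$ of polynomial size that evaluates, on $S$, the conjunction of the given circuit with (6). So $\max_Sg=1$ for yes-instances and $\max_Sg=0$ otherwise.

**Fixed depth.** Put $t=\ell-1$ and start from a monotone or antimonotone $t$-normalized formula, according to the parity of $t$.

If $t$ is even, each bottom gate is a disjunction of variables, and hence a single disjunction of functions $\chi_{c,i}$. By monotonicity, we do not need (6). If $t$ is odd, each bottom gate is a single conjunction of functions $\neg\chi_{c,i}$. In this case we add the conditions (6), which can be made available in layer 2, to the top conjunction.

In both cases, Lemma 4.1 makes the inputs $\zeta_1,\dots,\zeta_m$ of the top conjunction available in layer $t$. Then $g=\sum_j\zeta_j-m+1$ is an $\ell$-layer ReLU ICNN. It has $\max_Sg=1$ for yes-instances and $\max_Sg\le0$ otherwise.

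To finish either reduction, compute an upper bound $\Lambda\ge1$ of polynomial encoding size on the Lipschitz constant of $g$, and apply Proposition 4.2 with $\gamma=\Lambda^{-2}$. The resulting network has $d=2k+1$ inputs. ∎

Together with Theorem 3.2, this proves W[P]-completeness. Since $d$ is linear in $k$, an exponent $o(d)$ in Theorem 3.1 would give an exponent $o(k)$ for Weighted Circuit Satisfiability.

## 6 Para-NP-hardness for Maxout Networks and Other Norms

We now show that Theorem 3.1 depends on both the activation function and the norm.

**Theorem 6.1.** *For every fixed rational $p\in(1,\infty)$, Maxout ICNN $L_p$-Lipschitz Constant is NP-hard for $d=2$.*

**Theorem 6.2.** *The following problems are NP-hard for ReLU ICNNs $f$ of unbounded depth:*

1. *deciding whether $f\colon\mathbb R^2\to\mathbb R$ is positive somewhere on the unit disk;*
2. *computing the Lipschitz constant of $f\colon\mathbb R^3\to\mathbb R$ for the norm $\max\big(|y_0|,\sqrt{y_1^2+y_2^2}\big)$.*

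Both proofs read a long bit string from a point on a parabola. Fix a power of two $M$, called the *range*. Define ReLU ICNNs in the variables $(x,t)$ by $A_{2M}=-t$ and $B_{2M}=2Mx-M^2-t$, and, for $s=2M,M,\dots,2$,
$$\begin{aligned}A_{s/2}&=\max\big(0,A_s+\tfrac{s^2}{16}\big)+\max\big(0,B_s+\tfrac{s^2}{16}\big)-\tfrac{s^2}{16},\\ B_{s/2}&=\tfrac12(A_s+B_s)+\tfrac{s^2}{16}.\end{aligned} \tag{7}$$

**Lemma 6.3.** *Let $t=x^2$. If $x\in[0,M]$, then*
$$A_s=-\operatorname{dist}(x,s\mathbb Z)^2,\qquad B_s=-\operatorname{dist}\big(x,s\mathbb Z+\tfrac s2\big)^2 ,$$
*and in particular $A_{s/2}=\max(A_s,B_s)$. If $x\notin[0,M]$, then $B_1\le-\frac14-\frac1M\operatorname{dist}(x,[0,M])^2$.*

*Proof.* The first claim holds for $s=2M$. Suppose it holds for $s$, and let $r=\operatorname{dist}(x,s\mathbb Z)$. Then $A_s=-r^2$ and $B_s=-(s/2-r)^2$. One of these is at least $-s^2/16$ and the other is at most $-s^2/16$. So (7) gives $A_{s/2}=\max(A_s,B_s)$ and $B_{s/2}=-(r-s/4)^2$, as required.

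Now let $x\notin[0,M]$. We claim that for $s\le M$,
$$A_s\le0,\qquad B_s+\tfrac{s^2}4\le\tfrac sM\,x(M-x)\le0 .$$
For $s=M$, at most one ReLU in the definition of $A_M$ is positive, and $B_M+M^2/4=x(M-x)$. If the claim holds for $s$, then the second ReLU in (7) vanishes, so $A_{s/2}\le0$. Moreover, $B_{s/2}+s^2/16\le\frac12(B_s+s^2/4)$. This proves the claim. Take $s=1$ and use $x(x-M)\ge\operatorname{dist}(x,[0,M])^2$. ∎

On an arc of the parabola near each integer $i\in[0,M]$, the function $A_1$ equals $2ix-i^2-t$. An affine function is determined by its values on such an arc. So the bias-free network $\hat A_1$ on $\mathbb R^3$ has more than $M$ linear regions, although its encoding size is polynomial in $\log M$. Enumerating regions therefore cannot prove Theorem 3.1.

**Lemma 6.4.** *Given a Boolean circuit $C$ with $k\ge1$ inputs, one can construct in polynomial time a ReLU ICNN $g\colon\mathbb R^2\to\mathbb R$ such that, for every integer $0\le i\le2^k$, the value $g(i,i^2)$ is the output of $C$ on the $k$ lowest bits of $i$.*

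*Proof.* Use range $2^{k+1}$ and consider only the points $(i,i^2)$ with integral $0\le i\le2^{k+1}$. On these points, $-B_1$ equals the constant $1/4$. By (7),
$$-A_s=B_s+2(-B_{s/2})+\tfrac{s^2}8,\qquad-B_s=A_s+2(-B_{s/2})+\tfrac{s^2}8 .$$
Induction over $s=2,4,\dots$ thus expresses $-A_s$ and $-B_s$, on these points, as affine functions plus nonnegative combinations of the neurons in (7). The coefficients have polynomial encoding size. Since
$$A_s-B_s=\tfrac{s^2}4-s\operatorname{dist}(i,s\mathbb Z),$$
we obtain $\operatorname{dist}(i,s\mathbb Z)$ with both signs.

A second copy of the network, applied to $(x+1,t+2x+1)$, gives $\operatorname{dist}(i+1,s\mathbb Z)$ with both signs for $i\le2^k$. For $s=2^{j+1}$, the difference $\operatorname{dist}(i+1,s\mathbb Z)-\operatorname{dist}(i,s\mathbb Z)$ is $1$ if bit $j$ of $i$ is zero, and $-1$ otherwise. So all $k$ bits are available, and Lemma 4.1 evaluates $C$. ∎

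*Proof of Theorem 6.1.* We reduce from Circuit Satisfiability. Take $g$ from Lemma 6.4, and let $M=2^k$ and $S=\{0,\dots,M\}$.

We first build $\rho_S$. Define maxout ICNNs in one variable by $\tilde A_{2M}=0$, $\tilde B_{2M}=2Mx-M^2$ and
$$\tilde A_{s/2}=\max(\tilde A_s,\tilde B_s),\qquad\tilde B_{s/2}=\tfrac12(\tilde A_s+\tilde B_s)+\tfrac{s^2}{16}.$$
By Lemma 6.3, the function $P=\tilde A_1$ equals $x^2-\operatorname{dist}(x,\mathbb Z)^2=2\rho_S(x)$ on $[0,M]$. It is convex, all its slopes lie in $[0,2M]$, and it attains the two extreme slopes at the ends of this interval. Hence $P=2\rho_S$ on all of $\mathbb R$.

Let $\tilde g(x)=g(x,P(x))$. Since $P(i)=i^2$ on $S$, the maximum of $\tilde g$ over $S$ is $1$ if $C$ is satisfiable and $0$ otherwise. The function $\tilde g$ need not be convex. We show that adding a multiple of $P$ turns it into a maxout ICNN.

Substitute $t=P(x)$ in all neurons of $g$. Consider a preactivation $u=\sum_jw_jz_j+\alpha x+\beta P+b$, and suppose that each $z_j+\lambda_jP$ has already been built for some $\lambda_j\ge0$. With $\lambda=|\beta|+\sum_jw_j\lambda_j$,
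$$u+\lambda P=\sum_jw_j(z_j+\lambda_jP)+(\beta+|\beta|)P+\alpha x+b$$
is an affine function plus a nonnegative combination of functions already built. One more maxout neuron computes
$$\max(0,u)+\lambda P=\max(\lambda P,\,u+\lambda P).$$
Proceeding through $g$ gives a maxout ICNN for $\tilde g+\lambda P$, where the final $\lambda$ has polynomial encoding size.

Let $\Lambda\ge1$ be a bound of polynomial encoding size on the Lipschitz constant of $\tilde g$, and put $\gamma=1/(\Lambda^2+2\lambda)$. Then
$$\rho_S+\gamma\tilde g=\gamma(\tilde g+\lambda P)+(\tfrac12-\gamma\lambda)P$$
is a maxout ICNN in one variable. Proposition 4.2 completes the reduction with $d=2$. ∎

*Proof of Theorem 6.2.* Again take $g$ from Lemma 6.4, with a Lipschitz bound $\Lambda$, and let $M=2^k$. Let $B(x,t)=B_1(x+\frac12,\,t+x+\frac14)$, where $B_1$ has range $M$. Write $r=\operatorname{dist}(x,\{0,\dots,M-1\})$.

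By Lemma 6.3, we have $B(x,x^2)=-r^2$ if $x+\frac12\in[0,M]$. Otherwise, $B(x,x^2)\le-\frac14-\frac1M(r-\frac12)^2$. In both cases, $B(x,x^2)\le-r^2/(2M)$. Define
$$F=g+\lambda B-\tfrac12,\qquad\lambda=2M\big(\Lambda+\Lambda^2(2M+1)^2\big).$$
If $C$ is satisfiable, then $F(i,i^2)=\frac12$ for some integer $0\le i<M$. If not, comparison with the nearest such integer gives
$$g(x,x^2)\le\Lambda\big((2M+1)r+r^2\big)\le\tfrac12+\frac{\lambda r^2}{2M},$$
so $F\le0$ on the whole parabola.

Put $f(y_0,y_1,y_2)=\hat F(y_2,\,y_0-y_1,\,y_0+y_1)$. For a point $(y_1,y_2)\ne(-1,0)$ of the unit circle and $x=y_2/(1+y_1)$, homogeneity gives
$$f(1,y_1,y_2)=\frac2{1+x^2}\,F(x,x^2).$$
Every real $x$ arises in this way. Let $\mu$ be the maximum of the ReLU ICNN $f(1,\cdot,\cdot)$ on the unit disk. By continuity and convexity, $\mu\ge1/M^2$ if $C$ is satisfiable and $\mu\le0$ otherwise. This proves the first statement.

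The Lipschitz constant of a convex, positively homogeneous function is its maximum on the unit ball. Let $\Gamma$ be a bound of polynomial encoding size on $|f|$ over the unit cylinder. The function $f+\Gamma y_0$ attains its maximum over the cylinder on the top disk, so its Lipschitz constant is $\Gamma+\mu$. This proves the second statement. ∎

## 7 Conclusion

For rational $1<p<\infty$, input convexity alone does not make Lipschitz constants tractable in fixed dimension, since maxout ICNNs are hard with two inputs. With ReLU activations, the depth drops out of the exponent, and the problem is W[P]-complete under the norm comparison convention of Section 2.1. It is then fixed-parameter tractable if and only if FPT = W[P].

Two questions remain. For a fixed number $\ell$ of layers, we have placed the ReLU problem between W[$\ell-1$] and W[P], but not in an exact class. We also do not know which norms on a fixed $\mathbb R^d$ admit a polynomial-time algorithm. The cylinder suggests that curved ridges of the unit ball are a source of hardness.

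## References

- B. Amos, L. Xu and J. Z. Kolter. Input convex neural networks. *ICML*, 2017.
- E. Bakaev, F. Brunck, C. Hertrich, D. Reichman and A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. Preprint, 2025.
- Cao et al. Preprint on $\ell_p$-norm maximization over zonotopes, 2026. Cited as reported by Froese et al. (2026).
- Y. Chen, J. Flum and M. Grohe. Machine-based methods in parameterized complexity theory. *Theoretical Computer Science*, 2005.
- A. Das, V. Froese, M. Grillo, D. Gupta, C. Hertrich, T. J. Logarajah, G. Loho, M. More and M. Stargalla. Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes. arXiv:2608.24865, 2026.
- P. Dewasurendra and S. Jayawardhana. Convex networks remain hard to certify: Dimension-accuracy barriers for Lipschitz constants. arXiv:2608.16150, 2026.
- R. G. Downey and M. R. Fellows. *Fundamentals of Parameterized Complexity*. Springer, 2013.
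- J.-A. Ferrez, K. Fukuda and T. M. Liebling. Solving the fixed rank convex quadratic maximization in binary variables by a parallel zonotope construction algorithm. *European Journal of Operational Research*, 2005.
- V. Froese, M. Grillo, C. Hertrich and M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849, version of September 2026.
- C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. Preprint, 2024.
- C. Knauer, S. König and D. Werner. Fixed-parameter complexity and approximability of norm maximization. *Discrete & Computational Geometry*, 2015.
- R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.
- OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
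- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- A. Virmaux and K. Scaman. Lipschitz regularity of deep neural networks: Analysis and efficient estimation. *NeurIPS*, 2018.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.
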